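\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{example}[theo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}[1]{\mathbf{E}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{\mathcal{U}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vv}{\bm{v}}
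\newcommand{\vl}{\bm{\ell}}
\newcommand{\abar}{\overline{\bm{a}}}
\newcommand{\albar}{\overline{\alpha}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\proofof}[2]{\medskip\noindent\textsc{Proof of #1}~\ref{#2}. }
\newcommand{\QED}{\hfill$\Box$\par}

\title{A Short Proof of the Exact Tail Asymptotics\\ of Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X=A^\top R\U$, where $A$ is non-singular, $\U$ is a symmetrised Dirichlet direction, and the independent radius $R$ is unbounded and in the Gumbel max-domain of attraction. Hashorva found the exact asymptotics of $\pk{\X>\vt_n}$ for positive thresholds that follow a quadratic-programming minimiser on two local scales, under a rank condition on the singular angular factors. We give a short, self-contained proof of his theorem with the same hypotheses. The probability is written exactly as an integral over the orthant, although $\X$ need not have a density. After a one-line localisation, a linear substitution and dominated convergence give the result. A small addition to the proof shows that the rank condition can be replaced by local integrability of the product of the limiting singular factors.
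\end{abstract}

\section{Introduction}
Let $\X=A^\top R\U$ be a random vector in $\R^k$, $k\ge2$, where $A$ is a non-singular matrix, $R>0$ has distribution function $F$, and $\U$ is a random point of the unit sphere independent of $R$. Given $\va\in(0,\infty)^k$ and $u_n\to\infty$, we are interested in the size of $\pk{\X>u_n\va}$, and more generally of $\pk{\X>\vt_n}$ for suitable moving thresholds $\vt_n$.

For Gaussian $\X$ the answer is governed by the point of the orthant $\{\x\ge\va\}$ at which $\norm{\x}^2=\x^\top(A^\top A)^{-1}\x$ is smallest; see, e.g., \cite{HH03}. The same point governs the elliptical case, in which $\U$ is uniform, when $F$ is in the Gumbel max-domain of attraction \cite{H07}. Hashorva \cite[Theorem~3.1]{H09} treated the symmetrised Dirichlet directions of Fang and Fang \cite{FF90}. For a Gumbel radius with infinite endpoint, and under threshold and rank conditions recalled in Section~3, he showed that
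\begin{equation}\label{eq:intro}
 \pk{\X>\vt_n}\sim \mathrm{const}\cdot\lambda_n^{\kappa}\,\pk{R>\delta_n},\qquad n\to\infty,
\end{equation}
with an explicit constant and exponent. Here $\delta_n$ is $u_n$ times the minimal norm, and $\lambda_n=\delta_nw(\delta_n)$ with $w$ the scaling function of $F$.

The purpose of this note is to simplify the proof of \eqref{eq:intro}. There are two difficulties: $\X$ need not have a density, and the density of $\U$ may be infinite on hyperplanes. For the first, \cite{H09} constructs an auxiliary radial law from the theory of Gamma-varying functions, passes to a Dirichlet vector in dimension $k+1$, and transfers the tail of one of its marginals back to $\X$. For the second, it proves uniform integrability by dividing $\R^k$ into regular and irregular cubes and estimating singular values, and then proves $L^1$ convergence on balls. None of these steps is needed below.

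Our argument rests on an identity, Proposition~\ref{prop:exact}. Conditionally on $\U$, the probability of the event is a value of $1-F$. We spread this value, with a Pareto weight, over the part of the corresponding ray that lies in the orthant. This gives a $k$-dimensional integral for every $F$. If the Pareto index is taken to be $\lambda_n$, the dependence of the integrand on the threshold cancels asymptotically. What remains is a Laplace integral with kernel $\norm{\x}^{-\lambda_n}$, whose limit is directly the integral in Hashorva's constant.

We have not found this identity in the literature, but its ingredients are familiar. Conditioning on the direction and discarding the directions far from the optimal one is the method of Foug\`eres and Soulier \cite{FS10} for bivariate polar vectors; see \cite{H12,HKP15} for related reductions to the angular law. Pareto factors along rays are standard in multivariate regular variation \cite{R07}. The polynomial bound in Lemma~\ref{lem:radial} is due to Davis and Resnick \cite[Proposition~1.1]{DR88}, and we include a proof. The two local scales are those of \cite{H07,H09}. The shear in \eqref{eq:subst} also occurs in \cite{H09}, in the $L^1$ argument on balls; we build it into the substitution, which yields a fixed dominating function.

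Section~2 fixes the notation, and Section~3 states the theorem and the identity. In Section~4 we use the method to weaken the rank condition. Section~5 contains the proofs, and two elementary lemmas are proved in the appendix.

\section{Preliminaries}
Inequalities between vectors are componentwise. For index sets $K,K'\subset\{1,\ldots,k\}$ we write $\x_K$ for a subvector, $C_{K,K'}$ or $C_{KK'}$ for a submatrix, and $C_{iK}$ for the part of the $i$th row with columns in $K$. Terms indexed by an empty set are omitted. The Euclidean norm is $|\cdot|$, and $\Fb:=1-F$. Fix $\bm\alpha\in(0,\infty)^k$ and put
\[
 \beta_i:=2\alpha_i-1>-1,\qquad \albar:=\sum_{i=1}^k\alpha_i,\qquad \albar_K:=\sum_{i\in K}\alpha_i .
\]
A factor raised to the power zero equals $1$.

\begin{de}
We write $\U\sim\mathcal{SD}(k,\bm\alpha)$, and call $\U$ symmetrised Dirichlet, if $(\mathcal U_1^2,\ldots,\mathcal U_k^2)$ is Dirichlet with parameter $\bm\alpha$ and the signs of the $\mathcal U_i$ are independent, symmetric, and independent of these squares.
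\end{de}

For a non-singular $k\times k$ matrix $A$ set
\[
 \Sigma:=A^\top A,\qquad C:=(A^\top)^{-1},\qquad \norm{\x}:=|C\x|=(\x^\top\Sigma^{-1}\x)^{1/2},
\]
and
\begin{equation}\label{eq:phi}
 \varphi(\x):=\norm{\x}^{-2\albar}\prod_{i=1}^k|(C\x)_i|^{\beta_i},\qquad
 c_*:=\frac{\Gamma(\albar)}{2\prod_{i=1}^k\Gamma(\alpha_i)\,(\det\Sigma)^{1/2}} .
\end{equation}

Given $\va\in(0,\infty)^k$, let $\abar$ be the unique minimiser of the strictly convex function $\norm{\x}^2$ on $\{\x\ge\va\}$, and put
\[
 \mu:=\norm{\abar},\qquad \vv:=\abar/\mu,\qquad \vl:=\Sigma^{-1}\vv .
\]
Varying one coordinate of $\abar$ at a time shows that $\vl\ge\bm0$, and that $\ell_i=0$ whenever $\overline a_i>a_i$. Define
\[
 I:=\{i:\ell_i>0\}\ne\emptyset,\qquad J:=\{1,\ldots,k\}\setminus I .
\]
Then $\abar_I=\va_I$, and $\abar=\mu\Sigma\vl$ gives
\[
 \vl_I=\Sigma_{II}^{-1}\va_I/\mu>\bm0,\qquad \abar_J=\Sigma_{JI}\Sigma_{II}^{-1}\va_I,\qquad \mu^2=\va_I^\top\Sigma_{II}^{-1}\va_I .
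\]
Thus $I$ is the minimal index set of \cite{H09}. Since $\norm{\vv}=1$ and $\vl_J=\bm0$,
\begin{equation}\label{eq:quad}
 \norm{\x}^2=1+2\vl_I^\top(\x-\vv)_I+\norm{\x-\vv}^2,\qquad \x\in\R^k .
\end{equation}

\section{Main Result}
Throughout, $\X=A^\top R\U$ in $\R^k$, $k\ge2$, with $A$ non-singular, $\U\sim\mathcal{SD}(k,\bm\alpha)$, and $R>0$ independent of $\U$ with distribution function $F$.

\medskip\noindent\textbf{Assumption A1.} $F(0)=0$, the upper endpoint of $F$ is infinite, and for some positive function $w$
\begin{equation}\label{eq:gumbel}
 \lim_{u\to\infty}\frac{\Fb(u+s/w(u))}{\Fb(u)}=e^{-s},\qquad s\in\R .
\end{equation}

For $\va\in(0,\infty)^k$ and $u_n\to\infty$ put
\[
 \delta_n:=\mu u_n,\qquad \zeta_n:=w(\delta_n),\qquad \lambda_n:=\delta_n\zeta_n .
\]
The factors of $\varphi$ that vanish or blow up at $\vv$ are indexed by
\[
 L:=\{i:\alpha_i\ne1/2,\ (C\abar)_i=0\}.
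\]
Let $M:=\{1,\ldots,k\}\setminus L$, and split $L$ as follows (with $L_J^0=\emptyset$ if $J=\emptyset$):
\begin{align*}
 L_J^0&:=\{i\in L:C_{iJ}\ne\bm0\}, & L_J^-&:=\{i\in L_J^0:\alpha_i<1/2\},\\
 L_I^0&:=L\setminus L_J^0, & L_I^-&:=\{i\in L_I^0:\alpha_i<1/2\}.
\end{align*}
Finally, for $\y\in\R^k$ define
\[
 p(\y):=\prod_{i\in L_I^0}|C_{iI}\y_I|^{\beta_i}\prod_{i\in L_J^0}|C_{iJ}\y_J|^{\beta_i},\qquad
 H(\y):=\vl_I^\top\y_I+\tfrac12\,\y_J^\top(\Sigma^{-1})_{JJ}\y_J ,
\]
and let $p^-$ be the product of the factors of $p$ with negative exponent, that is, those indexed by $L_I^-\cup L_J^-$.

\begin{theo}[Hashorva \cite{H09}]\label{theo:main}
Suppose that Assumption A1 holds and that $C_{L_J^-,J}$ and $C_{L_I^-,I}$ have full row rank (no condition if there are no rows). Let $\vt_n\in\R^k$ be componentwise positive for large $n$ and satisfy
\begin{equation}\label{eq:thresholds}
 \zeta_n(\vt_n-u_n\abar)_I\to\vq_I\in\R^{|I|},\qquad
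 (\zeta_n/\delta_n)^{1/2}(\vt_n-u_n\abar)_J\to\vq_J\in[-\infty,\infty)^{|J|}.
\end{equation}
Put
\[
 \kappa:=1-|I|-\frac{|J|}2+\frac{|L_J^0|}2+|L_I^0|-\albar_{L_J^0}-2\albar_{L_I^0},
\]
\[
 \tau:=\int_{\y>\vq}p(\y)e^{-H(\y)}\,d\y,\qquad
 \tau_M^*:=\prod_{i\in M,\ \alpha_i\ne1/2}|(C\abar)_i/\mu|^{\beta_i}.
\]
Then $\tau\in(0,\infty)$ and
\begin{equation}\label{eq:main}
 \pk{\X>\vt_n}\sim c_*\,\tau\,\tau_M^*\,\lambda_n^{\kappa}\,\Fb(\delta_n),\qquad n\to\infty .
\end{equation}
In particular, if $J\ne\emptyset$ and $L_I^0=\emptyset$, then $\kappa=1-|I|-|J|/2+|L|/2-\albar_L$ and
\[
 \tau=\frac{e^{-\vl_I^\top\vq_I}}{\prod_{i\in I}\ell_i}\int_{\y_J>\vq_J}\prod_{i\in L}|C_{iJ}\y_J|^{\beta_i}
 e^{-\y_J^\top(\Sigma^{-1})_{JJ}\y_J/2}\,d\y_J .
\]
If $J=\emptyset$, then $\kappa=1-k+|L|-2\albar_L$ and $\tau=\int_{\y>\vq}\prod_{i\in L}|(C\y)_i|^{\beta_i}e^{-\vl^\top\y}\,d\y$.
\end{theo}

The proof starts from the following identity, which needs no assumption on the tail or the smoothness of $F$.

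\begin{prop}\label{prop:exact}
Let $\vb\in(0,\infty)^k$ and $m(\x):=\min_{1\le i\le k}x_i/b_i$. For all $\delta,\lambda>0$,
\begin{equation}\label{eq:exact}
 \pk{\X>\delta\vb}=c_*\lambda\int_{\x>\vb}\Fb\Bigl(\frac{\delta\norm{\x}}{m(\x)}\Bigr)\,m(\x)^{-\lambda}\,\varphi(\x)\,d\x .
\end{equation}
\end{prop}

\section{Applications}
It is observed in \cite[Example~3.7]{H09} that the rank condition is not necessary, and that covering integrable dependent singularities would need a further analysis of moving hyperplanes. In the present approach this takes one extra inequality. The result is not used in the proof of Theorem~\ref{theo:main}.

\begin{cor}\label{cor:rank}
Theorem~\ref{theo:main} remains true if the two rank conditions are replaced by the assumption that $p^-$ is locally integrable on $\R^k$, the other hypotheses being unchanged.
\end{cor}

\begin{example}
Suppose that Assumption A1 holds and take, as in \cite[Example~3.7]{H09},
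\[
 C=\begin{pmatrix}1&-2&1\\-2&1&1\\1&1&0\end{pmatrix},\qquad \va=(1,1,1/2)^\top,\qquad \vt_n=u_n\va .
\]
Let $\alpha_1,\alpha_2<1/2=\alpha_3$ and $\gamma:=\alpha_1+\alpha_2$. Here $\abar=(1,1,1)^\top$, $\mu=2$, $\vl=(1,1,0)^\top$, $\vq=(0,0,-\infty)^\top$ and $L=L_J^-=\{1,2\}$. The rank condition fails, but $p^-(\y)=|y_3|^{2\gamma-2}$ is locally integrable if $\gamma>1/2$. In that case $\tau=\Gamma(\gamma-1/2)$, and since $\det\Sigma=1/36$,
\[
 \pk{\X>u_n\va}\sim\frac{3\,\Gamma(\gamma-1/2)\Gamma(\gamma+1/2)}{\sqrt\pi\,\Gamma(\alpha_1)\Gamma(\alpha_2)}\,
 \lambda_n^{-\gamma-1/2}\,\Fb(2u_n).
\]
For $\alpha_1=\alpha_2=1/4$, where local integrability fails, \cite{H09} finds a logarithmic correction.
\end{example}

\section{Proofs}

\proofof{Proposition}{prop:exact}
Put $\Z:=A^\top\U$, so that $\norm{\Z}=1$ and $\{\X>\delta\vb\}=\{R\,m(\Z)>\delta\}$. The orthant $\{\x>\vb\}$ equals $\{m>1\}$, and $\norm{\x}/m(\x)$ is constant on rays. By the polar formula of Lemma~\ref{lem:polar}, the right-hand side of \eqref{eq:exact} is therefore
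\[
 \mathbf E\Bigl\{\bm1_{\{m(\Z)>0\}}\,\Fb\Bigl(\frac{\delta}{m(\Z)}\Bigr)
 \int_{1/m(\Z)}^\infty\lambda\,(r\,m(\Z))^{-\lambda}\,\frac{dr}r\Bigr\}.
\]
The inner integral equals $1$, and what remains is $\pk{R\,m(\Z)>\delta}$. \QED

\proofof{Theorem}{theo:main}
Put $d:=\sum_i\max(\beta_i,0)$ and fix $N>\max(d+2k,\,1-\kappa)$. Below, $n$ is large, and $c$ denotes positive constants that do not depend on $n$, $\x$ or $\y$. By Lemma~\ref{lem:radial}, $\lambda_n\to\infty$. With $\vb_n:=\vt_n/\delta_n$, condition \eqref{eq:thresholds} reads
\begin{equation}\label{eq:bn}
 \lambda_n(\vb_n-\vv)_I\to\vq_I,\qquad \lambda_n^{1/2}(\vb_n-\vv)_J\to\vq_J .
\end{equation}
Since $\vl_I>\bm0$ and $\vq_I$ is finite, \eqref{eq:quad} gives
\begin{equation}\label{eq:lower}
 \norm{\x}^2\ge1-c/\lambda_n+\norm{\x-\vv}^2,\qquad \x\ge\vb_n .
\end{equation}
Set
\[
 m_n(\x):=\min_i\frac{x_i}{b_{n,i}},\qquad g_n(\x):=\lambda_n\log m_n(\x),\qquad h_n(\x):=\lambda_n\log\norm{\x},
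\]
and $f_n(s):=\Fb(\delta_ne^{s/\lambda_n})/\Fb(\delta_n)$. Proposition~\ref{prop:exact} with $(\vb,\delta,\lambda)=(\vb_n,\delta_n,\lambda_n)$ becomes
\begin{equation}\label{eq:start}
 \frac{\pk{\X>\vt_n}}{\Fb(\delta_n)}=c_*\lambda_n\int_{\x>\vb_n}K_n(\x)\varphi(\x)\,d\x,\qquad
 K_n:=f_n(h_n-g_n)\,e^{-g_n}.
\end{equation}

\emph{Step 1: the kernel.}
By \eqref{eq:lower}, $h_n\ge-s_0$ on $\{\x\ge\vb_n\}$ for some constant $s_0>0$. If $\x>\vb_n$, then $g_n(\x)>0$ and $\x/m_n(\x)\ge\vb_n$, so
\[
 -s_0\le h_n\bigl(\x/m_n(\x)\bigr)=h_n(\x)-g_n(\x)\le h_n(\x).
\]
The bound in Lemma~\ref{lem:radial} and the triangle inequality now give, on $\{\x>\vb_n\}$,
\begin{equation}\label{eq:Kbound}
 K_n\le c\,(1+|h_n-g_n|)^{-N}(1+g_n)^{-N}\le c\,(1+|h_n|)^{-N}.
\end{equation}
Moreover, $h_n-g_n$ is bounded whenever $h_n$ is. As $f_n(s)\sim e^{-s}$ locally uniformly, $g_n$ then cancels from $K_n$:
\begin{equation}\label{eq:Klimit}
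 \x_n>\vb_n\ \text{ and }\ h_n(\x_n)\to h\in\R\quad\Longrightarrow\quad K_n(\x_n)\to e^{-h}.
\end{equation}

\emph{Step 2: localisation.}
Choose $\varepsilon\in(0,1)$ smaller than every non-zero $|(C\vv)_i|$. On the closed ball $B:=\{\norm{\x-\vv}\le\varepsilon\}$ the function
\[
 \varphi_M(\x):=\norm{\x}^{-2\albar}\prod_{i\in M}|(C\x)_i|^{\beta_i}
\]
is continuous, hence bounded, and $\varphi_M(\vv)=\tau_M^*$. If $\x>\vb_n$ lies outside $B$, then $\norm{\x}\ge\rho:=(1+\varepsilon^2/2)^{1/2}>1$ by \eqref{eq:lower}. By \eqref{eq:Kbound} and Lemma~\ref{lem:polar}, such points contribute to \eqref{eq:start} at most
\[
 c\,\lambda_n^{1-N}\int_\rho^\infty\frac{dr}{r(\log r)^N}=o(\lambda_n^\kappa).
\]

\emph{Step 3: dominated convergence.}
By the rank condition there is a $|J|\times|I|$ matrix $T$ with $C_{iJ}T=C_{iI}$ for all $i\in L_J^-$; take $T=0$ if $L_J^-=\emptyset$. In the integral over $B$ substitute $\x=\x_n(\y)$, where
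\begin{equation}\label{eq:subst}
 (\x-\vv)_I=\lambda_n^{-1}\y_I,\qquad (\x-\vv)_J=\lambda_n^{-1/2}\y_J-\lambda_n^{-1}T\y_I .
\end{equation}
The Jacobian is $\lambda_n^{-|I|-|J|/2}$. We have $(C\vv)_i=0$ for $i\in L$, $C_{iJ}=\bm0$ for $i\in L_I^0$, and
\[
 \kappa=1-|I|-\frac{|J|}2-\sum_{i\in L_I^0}\beta_i-\frac12\sum_{i\in L_J^0}\beta_i .
\]
Hence, with $D_n:=\{\y:\x_n(\y)>\vb_n,\ \x_n(\y)\in B\}$,
\begin{equation}\label{eq:local}
 \frac{\pk{\X>\vt_n}}{\lambda_n^\kappa\Fb(\delta_n)}=c_*\int_{D_n}K_n(\x_n(\y))\,\varphi_M(\x_n(\y))\,p_n(\y)\,d\y+o(1),
\end{equation}
where
\[
 p_n(\y):=\prod_{i\in L_I^0}|C_{iI}\y_I|^{\beta_i}
 \prod_{i\in L_J^0}\bigl|C_{iJ}\y_J+\lambda_n^{-1/2}(C_{iI}-C_{iJ}T)\y_I\bigr|^{\beta_i}.
\]

Fix $\y$. Then $\x_n(\y)\to\vv$, and by \eqref{eq:quad}
\begin{equation}\label{eq:expand}
 \lambda_n\bigl(\norm{\x_n(\y)}^2-1\bigr)=2\vl_I^\top\y_I+\lambda_n\norm{\x_n(\y)-\vv}^2\longrightarrow2H(\y),
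\end{equation}
so $h_n(\x_n(\y))\to H(\y)$. By \eqref{eq:bn}, $\bm1_{D_n}(\y)\to\bm1_{\{\y>\vq\}}$ unless $y_i=q_i$ for some $i$; this includes the case of components $q_j=-\infty$. In view of \eqref{eq:Klimit}, the integrand in \eqref{eq:local}, extended by zero outside $D_n$, converges almost everywhere to $\tau_M^*\,p(\y)e^{-H(\y)}\bm1_{\{\y>\vq\}}$.

To dominate it, let $\y\in D_n$ and $\x=\x_n(\y)$. The components of $\y_I$ are bounded below by \eqref{eq:bn}, and $\vl_I>\bm0$, so $|\y_I|\le c+c\,\vl_I^\top\y_I$. Also $\y_J=\lambda_n^{1/2}\{(\x-\vv)_J+T(\x-\vv)_I\}$, so $|\y_J|^2\le c\lambda_n\norm{\x-\vv}^2$. The equality in \eqref{eq:expand} therefore yields
\[
 1+|\y|\le c\,\bigl(1+\lambda_n\bigl|\norm{\x}^2-1\bigr|\bigr)\le c\,(1+|h_n(\x)|),
\]
where the last step uses $\norm{\x}\le2$. The factors of $p_n$ with positive exponent have product at most $c(1+|\y|)^d$. Write $p_n^-$ for the product of the others. By \eqref{eq:Kbound} and $N>d+2k$, the integrand is at most
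\begin{equation}\label{eq:dom}
 c\,(1+|\y|)^{-2k}\,p_n^-(\y).
\end{equation}

The choice of $T$ makes $p_n^-=p^-$. By the two rank conditions, the linear forms occurring in $p^-$ are linearly independent, so they can be completed to coordinates $z_1,\ldots,z_k$ of $\R^k$. In these coordinates \eqref{eq:dom} is at most $c\prod_{j}|z_j|^{\gamma_j}(1+|z_j|)^{-2}$ with all $\gamma_j\in(-1,0]$, which is integrable. Dominated convergence shows that $\tau<\infty$ and that \eqref{eq:local} tends to $c_*\tau\tau_M^*$.

Finally, every linear form in $p$ is non-zero, since $C$ has no zero row, and $\{\y>\vq\}$ is a non-empty open set. Hence $\tau>0$, which proves \eqref{eq:main}. The first special case follows by integrating out $\y_I$, and the second by setting $J=\emptyset$. \QED

\proofof{Corollary}{cor:rank}
The preceding proof up to \eqref{eq:dom} is valid for any fixed matrix $T$, without a rank condition; take $T=0$. Put $W(\y):=(1+|\y|^2)^{-k}$. The integrand in \eqref{eq:local} is at most $c\,Wp_n^-$, and $p_n^-\to p^-$ almost everywhere. Since $p^-$ is locally integrable and homogeneous of non-positive degree, $\int Wp^-<\infty$. We claim that
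\begin{equation}\label{eq:shift}
 \int Wp_n^-\le\int Wp^- .
\end{equation}
This is an instance of the rearrangement inequality of \cite{BLL74}, but it has a direct proof. Fix $\y_I$ and put $\theta_i:=\lambda_n^{-1/2}C_{iI}\y_I$. Apply the formula $z^{-\nu}=\Gamma(\nu)^{-1}\int_0^\infty e^{-\sigma z}\sigma^{\nu-1}\,d\sigma$, $\nu>0$, with $z=1+|\y|^2$ and with $z=(C_{iJ}\y_J+\theta_i)^2$, $i\in L_J^-$. By Tonelli's theorem it suffices to show that, for positive $\sigma_0$ and $\sigma_i$,
\[
 \int e^{-Q_{\bm\theta}(\y_J)}\,d\y_J\le\int e^{-Q_{\bm0}(\y_J)}\,d\y_J,\qquad
 Q_{\bm\theta}(\y_J):=\sigma_0|\y_J|^2+\sum_{i\in L_J^-}\sigma_i(C_{iJ}\y_J+\theta_i)^2 .
\]
This holds because, on completing the square, $Q_{\bm\theta}$ is a translate of $Q_{\bm0}$ plus the constant $\min Q_{\bm\theta}\ge0$.

Fatou's lemma and \eqref{eq:shift} give $\int Wp_n^-\to\int Wp^-$. Dominated convergence remains valid for majorants that converge almost everywhere and whose integrals converge to the finite integral of their limit \cite{P60}. The proof now ends as before. \QED

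\appendix
\section{Auxiliary results}
The first lemma is integration in polar coordinates.

\begin{lem}\label{lem:polar}
Let $\Z=A^\top\U$ with $\U\sim\mathcal{SD}(k,\bm\alpha)$. For every Borel function $g\ge0$ on $\R^k$,
\[
 c_*\int_{\R^k}g(\x)\varphi(\x)\,d\x=\int_0^\infty\E{g(r\Z)}\,\frac{dr}r .
\]
\end{lem}

\proofof{Lemma}{lem:polar}
Let $\bm V$ have independent components with densities $|z|^{\beta_i}e^{-z^2}/\Gamma(\alpha_i)$, $z\in\R$. The $V_i^2$ are Gamma variables with shapes $\alpha_i$ and unit rate. By the Gamma representation of the Dirichlet law, $\bm V/|\bm V|\sim\mathcal{SD}(k,\bm\alpha)$ is independent of $|\bm V|$, whose density is $2r^{2\albar-1}e^{-r^2}/\Gamma(\albar)$. Computing $\E{g(A^\top\bm V)\,|\bm V|^{-2\albar}e^{|\bm V|^2}}$ from each of these two descriptions gives
\[
 \frac{|\det C|}{\prod_{i}\Gamma(\alpha_i)}\int_{\R^k}g(\x)\varphi(\x)\,d\x=\frac2{\Gamma(\albar)}\int_0^\infty\E{g(r\Z)}\,\frac{dr}r ,
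\]
and $|\det C|=(\det\Sigma)^{-1/2}$. \QED

\medskip
The second lemma collects the standard facts about $F$ that were used above; compare \cite{DR88}.

\begin{lem}\label{lem:radial}
Suppose that Assumption A1 holds, let $\delta_n\to\infty$, and put $\lambda_n=\delta_nw(\delta_n)$. Then $\lambda_n\to\infty$, and $f_n(s)=\Fb(\delta_ne^{s/\lambda_n})/\Fb(\delta_n)\to e^{-s}$ locally uniformly in $s\in\R$. Moreover, for all $s_0,N>0$ there is a constant $c$ such that, for all large $n$,
\[
 f_n(s)\le c\,(1+|s|)^{-N},\qquad s\ge-s_0 .
\]
\end{lem}

\proofof{Lemma}{lem:radial}
Write $G_u(s):=\Fb(u+s/w(u))/\Fb(u)$. If $\lambda_n\le s$ along a subsequence, then $G_{\delta_n}(-s)=1/\Fb(\delta_n)\to\infty$ along it, contradicting \eqref{eq:gumbel}. So $\lambda_n\to\infty$. The convergence in \eqref{eq:gumbel} is locally uniform, because $G_u$ is monotone and the limit is continuous. Since $f_n(s)=G_{\delta_n}(\lambda_n(e^{s/\lambda_n}-1))$, the convergence of $f_n$ follows, and $f_n(s)\le G_{\delta_n}(s)$.

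It remains to bound $G_u$. Put $\eta:=2^{1/N}>1$ and $u^+:=u+1/w(u)$. As $u\to\infty$,
\[
 \frac{\Fb(u^+)}{\Fb(u)}\to e^{-1},\qquad \frac{\Fb((u^+)^+)}{\Fb(u)}\to e^{-2},\qquad G_u(1+\eta)\to e^{-1-\eta}<e^{-2}.
\]
By monotonicity of $\Fb$, for all large $u$ we thus have
\[
 \Fb(u^+)\le\Fb(u)/2,\qquad 1/w(u^+)\le\eta/w(u).
\]
The $j$th iterate of the map $u\mapsto u^+$ is then at most $u+\eta^j/\{(\eta-1)w(u)\}$, so that
\[
 G_u\bigl(\eta^j/(\eta-1)\bigr)\le2^{-j}=\eta^{-jN},\qquad j\ge0 .
\]
For $s\ge1/(\eta-1)$, choosing $j$ with $\eta^j\le(\eta-1)s<\eta^{j+1}$ gives $G_u(s)\le\{\eta/(\eta-1)\}^Ns^{-N}$. For $-s_0\le s\le1/(\eta-1)$ we have $G_u(s)\le G_u(-s_0)\le2e^{s_0}$ when $u$ is large. \QED

\begin{thebibliography}{99}

\bibitem{BLL74} H.~J. Brascamp, E.~H. Lieb and J.~M. Luttinger. A general rearrangement inequality for multiple integrals. \emph{J. Funct. Anal.} 17 (1974), 227--237.

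\bibitem{DR88} R.~A. Davis and S.~I. Resnick. Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. \emph{Stochastic Process. Appl.} 30 (1988), 41--68.

\bibitem{FF90} K.-T. Fang and B.-Q. Fang. Generalized symmetrized Dirichlet distributions. In \emph{Statistical Inference in Elliptically Contoured and Related Distributions}, Allerton Press, New York, 1990.

\bibitem{FS10} A.-L. Foug\`eres and P. Soulier. Limit conditional distributions for bivariate vectors with polar representation. arXiv:0904.0580.

\bibitem{H07} E. Hashorva. Asymptotic properties of type I elliptical random vectors. \emph{Extremes} 10 (2007), 175--206.

\bibitem{H09} E. Hashorva. Exact tail asymptotics of Dirichlet distributions. arXiv:0904.0144 (2009), version dated July 31, 2026.

\bibitem{H12} E. Hashorva. Exact tail asymptotics in bivariate scale mixture models. arXiv:0904.0966.

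\bibitem{HH03} E. Hashorva and J. H\"usler. On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55 (2003), 507--522.

\bibitem{HKP15} E. Hashorva, D. Korshunov and V.~I. Piterbarg. Asymptotic expansion of Gaussian chaos via probabilistic approach. arXiv:1307.5857.

\bibitem{P60} J.~W. Pratt. On interchanging limits and integrals. \emph{Ann. Math. Statist.} 31 (1960), 74--77.

\bibitem{R07} S.~I. Resnick. \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York, 2007.

\end{thebibliography}

\end{document}
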